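# Information-Theoretic Capacity of Deep Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, the logarithm of the number of Boolean functions computed by a fully connected threshold network. For layer widths $n_1,\dots,n_L$, Baldi and Vershynin (2019) showed that this *capacity* is within a constant factor of $\sum_{k<L}\min(n_1,\dots,n_k)\,n_kn_{k+1}$, and left the leading constant open. We prove that the constant is $1$, uniformly in the depth, whenever the depth and the later widths are subexponential in each earlier width. Our relative error has the optimal order, and the constant can be smaller than $1$ at exponential widths. The counting step uses the time-free likelihood identity of masked diffusion. We split a random weight vector into tokens and show that the truth table of the resulting unit denoises these tokens at almost every noise scale. A readout construction then lets almost all units of a network store this much information at once. The formula extends to finite precision and to finite samples, each of which acts as one more bottleneck layer.

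## 1 Introduction

The capacity of an architecture is the binary logarithm of the number of functions it computes. It is the largest number of bits that training can store in the input–output behavior of the network. For one threshold unit on $n$ Boolean inputs, the capacity is $(1+o(1))n^2$ (Zuev, 1989), and more precisely $n^2-n\log_2n+O(n)$ (Kahn et al., 1995).

Baldi and Vershynin (2019) extended this theory to deep networks. Assuming $n_j>18\log_2(Ln_k)$ for $j<k$, they proved that the capacity has the same order as

$$
\widehat{\mathcal C}=\sum_{k=1}^{L-1}\min(n_1,\dots,n_k)\,n_kn_{k+1}.
$$

They obtained the leading constant for one hidden layer and a single output, and left open whether the formula is asymptotically exact in general. Exactness is a demanding property. Almost every connection must store as many bits as the narrowest preceding layer has units. The same units must also supply rich features to the next layer, and everything they store must be visible at an output that may be a single bit.

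In this work, we prove that the formula is asymptotically exact. Our starting point is the framework of Jeon et al. (2025), in which a log-likelihood equals a weighted sum of optimal masked-prediction losses. Because this is an equality, a nearly optimal predictor yields an entropy bound with the correct leading constant.

We first apply the identity to the weights of one random unit, using its truth table as side information. An explicit denoiser gains about half a nat per weight at a typical mask. The harmonic number in the identity multiplies this gain into the full number of bits per weight.

We then construct a network whose units have two modes. In one mode, a unit computes a fixed feature. In the other, its large weights cancel exactly and it evaluates a stored function. A logarithmic number of control units per layer selects the mode and carries the result to the output.

Finally, we extend the formula to integer weights and to growth functions, and show that its error term cannot be improved in general.

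## 2 Preliminaries

Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats, and capacity in bits. The letter $c$ denotes positive absolute constants whose value may change between occurrences.

### 2.1 Threshold Networks and Their Capacity

A *threshold unit* computes $z\mapsto\mathbf 1[\langle w,z\rangle+w_0\ge0]$. A network with architecture $(n_1,\dots,n_L)$, $L\ge2$, has $n_1$ input bits. Each of the $n_{k+1}$ units in layer $k+1$ is a threshold unit reading layer $k$. The capacity $\mathcal C$ is the binary logarithm of the number of maps $\{0,1\}^{n_1}\to\{0,1\}^{n_L}$ obtained as the real weights and biases vary. We write

$$
m_k=\min_{j\le k}n_j,\qquad
\widehat{\mathcal C}=\sum_{k=1}^{L-1}m_kn_kn_{k+1},\qquad
K=\min_{\substack{1\le k\le L\\ j\le\min(k,L-1)}}\frac{n_j}{\log_2(Ln_k)}.
\tag{1}
$$

Here $j$ starts at $1$. The regime $K\to\infty$ is that of Baldi and Vershynin with the constant $18$ replaced by a diverging quantity. It allows the input layer to be arbitrarily wider than later layers, and it allows $n_L=1$.

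The upper bounds use the theorem of Cover (1965): a threshold unit realizes at most

$$
2\sum_{i=0}^{n}\binom{P-1}{i}
\tag{2}
$$

labelings of $P$ points in $\mathbb R^n$. This is at most $2P^n$, and at most $2(eP/n)^n$ when $P\ge n$.

### 2.2 Masked Diffusion and the Time-Free Identity

Masked diffusion hides a random subset of the tokens $\xi^1,\dots,\xi^J$. Jeon et al. (2025, Section 4) integrate out the masking rate. The set $S\subsetneq\{1,\dots,J\}$ of visible tokens then has law

$$
p(S)=\frac{|S|!\,(J-|S|-1)!}{J!\,H_J},\qquad H_J=\sum_{k=1}^J\frac1k,
$$

and the negative log-likelihood equals $H_J$ times the expected optimal cross-entropy on the masked tokens. Under $p$, exactly $k$ tokens are masked with probability $1/(kH_J)$.

We use the difference between this identity with and without side information.

**Lemma 2.1 (Time-Free Identity).** *If $F$ is a finite-valued function of $\xi^1,\dots,\xi^J$, then*

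$$
\mathsf H(F)=H_J\;\mathbb E_{p(S)}\Big[\sum_{j\notin S}\mathsf I(\xi^j;F\mid\xi^S)\Big].
\tag{3}
$$

Each summand is the amount by which $F$ lowers the optimal cross-entropy for one masked token. Our tokens are continuous, so we include the short proof.

## 3 Information-Theoretic Capacity

We first bound the entropy of one unit and then pass to networks. Proofs are deferred to Appendix C.

### 3.1 Entropy of a Unit: A Denoising Bound

Let $v_1,\dots,v_N\in\mathbb R^D$ be unit vectors, no two of them parallel, that form a tight frame:

$$
\frac DN\sum_{x=1}^Nv_xv_x^{\top}=I_D .
$$

In particular $N\ge D$. Put $\rho_{xy}=\langle v_x,v_y\rangle$ and

$$
\omega=\frac D{N^2}\sum_{x\ne y}\frac{\rho_{xy}^4}{\sqrt{1-\rho_{xy}^2}}.
$$

The truth table of a weight vector $g$ is $\sigma(g)=(\operatorname{sgn}\langle g,v_x\rangle)_{x\le N}$, with $\operatorname{sgn}0=1$.

**Denoising from a Truth Table.** Let $g=\theta g_0+tg_1$, where $g_0,g_1\sim\mathcal N(0,I_D)$ are independent, $0<t<1$ and $\theta=\sqrt{1-t^2}$. We think of $g_0$ as visible and $g_1$ as masked. With $\kappa=\sqrt{2/\pi}$, define

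$$
\Gamma(\sigma)=\frac D{\kappa N}\sum_x\sigma_xv_x,\qquad
\hat g_1=\frac{\Gamma(\sigma(g))-\Gamma(\sigma(g_0))+(1-\theta)g_0}{t}.
$$

The estimate $\hat g_1$ depends only on $g_0$ and $\sigma(g)$.

**Lemma 3.1 (Denoising Error).**

$$
\mathbb E\|\hat g_1-g_1\|^2\le D\Big(2\omega+\frac{\pi D}{Nt}\Big).
$$

**From Denoising to Entropy.** When $\omega$ is small, the denoiser is accurate down to noise level $t\approx D/N$. We therefore write $g$ as a normalized sum of $J\approx(N/D)^2$ tokens. In (3), the bracket is then at least about $D/2$, and $H_J\approx2\ln(N/D)$.

**Theorem 3.2 (Entropy of a Gaussian Unit).** *For $g\sim\mathcal N(0,I_D)$,*

$$
\mathsf H(\sigma(g))\ge(1-2\omega)\,D\ln\frac ND-5D.
$$

**Boolean Features.** A layer may be wider than the bottleneck before it by a non-integer factor. To handle this, we need good feature sets of every size between $q+1$ and $2q$ on $q$ bits. For $q+1\le D\le2q$, let $\mathcal M_{q,D}$ consist of the $D$ monomials

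$$
1,\qquad y_1,\dots,y_q,\qquad y_iy_{i+1}\quad(1\le i\le D-q-1).
$$

**Corollary 3.3 (A Codebook for One Unit).** *For all sufficiently large $q$ and all $q+1\le D\le2q$, there is a set $\mathcal P_{q,D}$ of integer linear combinations of $\mathcal M_{q,D}$ such that:*

1. *the functions $y\mapsto\mathbf 1[p(y)\ge0]$ on $\{0,1\}^q$, for $p\in\mathcal P_{q,D}$, are distinct;*
2. *the absolute values of the coefficients of each $p$ sum to at most $72q^32^q$;*
3. *$\log_2|\mathcal P_{q,D}|\ge D\,(q-\log_2q-c)$.*

For $D=q+1$, the proof and (2) show that the truth table of a Gaussian perceptron on $\{\pm1\}^q$ has entropy $q^2-q\log_2q+O(q)$ bits. The count of Kahn et al. (1995) is thus already attained, to this accuracy, by the entropy of a random unit.

### 3.2 Capacity of a Network: The Sharp Formula

**Theorem 3.4 (Sharp Capacity Formula).** *There are absolute constants $c$ and $K_0$ such that every architecture with $K\ge K_0$ satisfies*

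$$
\big|\mathcal C-\widehat{\mathcal C}\big|\le\frac cK\,\widehat{\mathcal C}.
$$

*In particular, along any sequence of architectures with $K\to\infty$,*

$$
\mathcal C=(1+o(1))\sum_{k=1}^{L-1}\min(n_1,\dots,n_k)\,n_kn_{k+1}.
$$

**From Units to Networks.** In the construction, almost every hidden unit has the form

$$
\mathbf 1[\,G\cdot P+\Lambda\ge0\,].
$$

Here $P$ is a fixed integer affine form, $\Lambda$ holds codewords from Corollary 3.3, and $G>|\Lambda|$. When $P\ne0$, the unit ignores its codewords, so storage does not disturb the features seen by later layers. To read a unit, we use a few input bits to supply an offset that makes its $P$ exactly zero, and to silence the other storage units in its layer. The offset may depend on the remaining input, so the entire truth table of each codeword can be read.

## 4 Extending the Capacity Formula: Generalizations and Limits

### 4.1 Finite Precision and Finite Samples: A Generalization

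Restrict all weights and biases to integers of absolute value at most $2^b$. Let $\mathcal C(b,M)$ be the binary logarithm of the largest number of distinct restrictions of such networks to a set of at most $M$ Boolean inputs. We allow $M=\infty$, and $b=\infty$ denotes real weights.

**Theorem 4.1 (Precision and Sample Size as a Bottleneck).** *Put $n_0=\min(b,\log_2M)$, and let $j$ start at $0$ in (1). If $K\ge K_0$, then*

$$
\mathcal C(b,M)=\big(1+O(1/K)\big)\sum_{k=1}^{L-1}\min(b,\log_2M,n_1,\dots,n_k)\,n_kn_{k+1},
$$

*with an absolute implied constant.*

Almost every bit of precision therefore adds capacity, until the precision reaches the width of the narrowest preceding layer. Further precision has no effect at leading order.

### 4.2 Exponential Width: A Converse

**Theorem 4.2 (Optimality of the Error Term).** *Fix $\alpha\in(0,1)$ and let $w=2^{\lfloor\alpha n\rfloor}$. For the architecture $(n,w,w)$, as $n\to\infty$,*

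$$
K\to\frac1\alpha\qquad\text{and}\qquad\frac{\mathcal C}{\widehat{\mathcal C}}\to1-\alpha .
$$

Hence $c/K$ in Theorem 3.4 cannot be replaced by $o(1/K)$. For $\alpha<1/18$ and large $n$, these architectures satisfy the hypothesis of Baldi and Vershynin. Their hypothesis alone therefore does not give the constant $1$, even when every width tends to infinity.

## 5 Conclusion

The capacity formula of Baldi and Vershynin has leading constant $1$ when $K\to\infty$, and its worst-case relative error has order $1/K$. The proof counts the functions of one unit by denoising its weights, and then stores and reads such functions throughout a network. The same argument gives the capacity at finite precision and on finite samples.

## Appendix A. Related Works

**Capacity of Networks.** The closest work is Baldi and Vershynin (2019). The formula $\widehat{\mathcal C}$ and the layer-by-layer upper bound are theirs. Their lower bound uses selector bits to multiplex hidden units, and enriches the features after a bottleneck. We use both ideas. Address-based constructions also appear in VC-dimension lower bounds (Maass, 1994). What we add to the construction is the exact cancellation that lets one unit serve for both features and storage.

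**Capacity of a Unit.** Zuev (1989) and Kahn et al. (1995) count threshold functions through the linear spans of random sign vectors. Recent work on single units includes Xie (2026), and Anthony (2026), who determines the leading logarithm for polynomial threshold functions of every degree. Theorem 3.2 concerns the entropy under Gaussian weights. This is what allows Corollary 3.3 to bound the integer weights as well.

**Information and Estimation.** Lemma 2.1 is a form of the time-free identity of Jeon et al. (2025). Related identities appear in Ashikhmin et al. (2004), Uria et al. (2014) and Ou et al. (2025). For our Gaussian tokens, it plays the role of the conditional I-MMSE relation (Guo et al., 2005; Kong et al., 2024). Deriving an information lower bound from an estimator is a classical idea (Rissanen, 1984). The vector $\Gamma$ is a rescaling of the parameters of Chow (1961), and corrections by a difference of two such vectors are used by Jacques et al. (2013) and De et al. (2014).

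## Appendix B. Discussion and Limitations

**Conceptual Intuition.** Perturbing the weights at scale $t$ changes about $tN$ entries of the truth table. While $tN\gg D$, these changes reveal the perturbation in almost all $D$ directions. Each halving of $t$ then contributes one bit per weight, and there are $\log_2(N/D)$ halvings.

**Limitations.** We do not determine the leading constant for general architectures with bounded $K$. Theorem 4.2 treats only one such family. The entropy bound concerns one Gaussian unit, and we make no claim about a randomly initialized deep network. Theorem 4.1 requires the precision to be large compared with the logarithm of the network size, so it does not cover binary weights.

## Appendix C. Proofs of Theorems

### C.1 Lemma 2.1

Since $F$ is a function of the tokens, $\mathsf H(F)=\mathsf I(\xi^1,\dots,\xi^J;F)$. Expand this by the chain rule in a uniformly random order, and average. For $j\notin S$, the set of predecessors of $j$ equals $S$ with probability $|S|!(J-|S|-1)!/J!=H_J\,p(S)$. This gives (3). ∎

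### C.2 Lemma 3.1

Write $\operatorname{sgn}s=\kappa s+r(s)$ and $A(\rho)=\arcsin\rho-\rho$. Let $X,Y$ be jointly Gaussian standard variables with correlation $\rho$. Then $\mathbb E[r(X)Y]=\rho\,\mathbb E[r(X)X]=0$. The identity $\mathbb E[\operatorname{sgn}X\operatorname{sgn}Y]=\kappa^2\arcsin\rho$ therefore gives

$$
\mathbb E[r(X)r(Y)]=\kappa^2A(\rho).
\tag{4}
$$

By the tight frame property,

$$
\Gamma(\sigma(g))=g+\Delta(g),\qquad \Delta(g)=\frac D{\kappa N}\sum_xr(\langle g,v_x\rangle)\,v_x,
$$

and likewise for $g_0$. Hence $t(\hat g_1-g_1)=\Delta(g)-\Delta(g_0)$. The correlation between $\langle g,v_x\rangle$ and $\langle g_0,v_y\rangle$ is $\theta\rho_{xy}$, so (4) yields

$$
t^2\,\mathbb E\|\hat g_1-g_1\|^2=\frac{2D^2}{N^2}\sum_{x,y}\rho_{xy}\big[A(\rho_{xy})-A(\theta\rho_{xy})\big].
\tag{5}
$$

For $x=y$, we have $A(1)-A(\theta)\le\arccos\theta=\arcsin t\le\pi t/2$. These terms contribute at most $\pi tD^2/N$ to (5).

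For $x\ne y$, we use

$$
0\le A'(s)=\frac1{\sqrt{1-s^2}}-1\le\frac{s^2}{\sqrt{1-s^2}}.
\tag{6}
$$

The last expression increases with $|s|$, and $1-\theta\le t^2$. Thus

$$
\rho\,[A(\rho)-A(\theta\rho)]\le\frac{t^2\rho^4}{\sqrt{1-\rho^2}},
$$

and these terms contribute at most $2t^2D\omega$. Dividing by $t^2$ completes the proof. ∎

### C.3 Theorem 3.2

We may assume $\omega\le1/2$, since otherwise the bound is negative. Let $J=\lfloor(N/D)^2\rfloor\ge1$. Take independent tokens $\xi^1,\dots,\xi^J\sim\mathcal N(0,I_D)$, and set

$$
g=J^{-1/2}\sum_j\xi^j,\qquad F=\sigma(g).
$$

Fix a visible set $S$ that leaves $k$ tokens masked, where $1\le k<J$. Put

$$
g_0=(J-k)^{-1/2}\sum_{j\in S}\xi^j,\qquad g_1=k^{-1/2}\sum_{j\notin S}\xi^j,\qquad t=\sqrt{k/J}.
$$

Then $g=\theta g_0+tg_1$, and $\hat g_1$ is a function of $(\xi^S,F)$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^D$. Given $\xi^S$ alone, a masked token has density $\varphi$. Given $F$ as well, we predict it by the density $\varphi(\,\cdot-\hat g_1/\sqrt k)$. The true conditional density minimizes cross-entropy, so for $j\notin S$,

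$$
\mathsf I(\xi^j;F\mid\xi^S)\ge\mathbb E\ln\frac{\varphi(\xi^j-\hat g_1/\sqrt k)}{\varphi(\xi^j)}
=\mathbb E\Big[\frac{\langle\xi^j,\hat g_1\rangle}{\sqrt k}-\frac{\|\hat g_1\|^2}{2k}\Big].
$$

Sum over the masked tokens, and apply Lemma 3.1 with $t\ge\sqrt k\,D/N$:

$$
\sum_{j\notin S}\mathsf I(\xi^j;F\mid\xi^S)\ge\frac{D-\mathbb E\|\hat g_1-g_1\|^2}{2}
\ge\frac D2\Big(1-2\omega-\frac\pi{\sqrt k}\Big).
$$

Substitute this into (3), and discard the nonnegative term with $k=J$:

$$
\mathsf H(F)\ge\frac D2\sum_{k=1}^{J-1}\frac1k\Big(1-2\omega-\frac\pi{\sqrt k}\Big).
$$

Finally, $\sum_{k<J}1/k\ge\ln J\ge2\ln(N/D)-\ln2$ and $\sum_kk^{-3/2}<2.62$. Since $(\ln2+2.62\pi)/2<5$, the theorem follows. ∎

### C.4 Corollary 3.3

**The frame.** Let $N=2^q$ and $\chi_i=2y_i-1$. For $y\in\{0,1\}^q$, define

$$
v_y=D^{-1/2}\big(1,\ (\chi_i)_{i\le q},\ (\chi_i\chi_{i+1})_{i\le D-q-1}\big).
$$

Distinct characters are orthogonal, so these unit vectors form a tight frame. For independent uniform $y,y'$, the signs $z_i=\chi_i(y)\chi_i(y')$ are independent and uniform, and

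$$
D\rho_{yy'}=1+\sum_{i\le q}z_i+\sum_{i\le D-q-1}z_iz_{i+1}.
$$

Each of the two sums, taken separately, is a sum of at most $D$ independent uniform signs. The inequalities of Khintchine and Minkowski give $\mathbb E\rho^4\le c/D^2$ and $\mathbb E\rho^6\le c/D^3$.

If $y\ne y'$, both signs occur among the $D$ terms, so $|\rho|\le1-2/D$. In particular, no two of the vectors are parallel. By (6), $(1-\rho^2)^{-1/2}\le1+\sqrt D\rho^2$, and hence

$$
\omega\le D\big(\mathbb E\rho^4+\sqrt D\,\mathbb E\rho^6\big)\le c/D.
$$

Since $\ln(N/D)\le D$, Theorem 3.2 gives

$$
\mathsf H(\sigma(g))\ge D\ln(N/D)-cD.
\tag{7}
$$

**Rounding.** Let $\tilde g\in\mathbb Z^D$ be a nearest integer vector to $\sqrt D\,Ng$. Then $\|g-\tilde g/(\sqrt DN)\|\le1/(2N)$. The tables $\sigma(g)$ and $\sigma(\tilde g)$ can differ at $y$ only if $|\langle g,v_y\rangle|\le1/(2N)$, which has probability at most $1/N$. Each disagreement indicator therefore has entropy at most $(\ln N+1)/N$. By subadditivity,

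$$
\mathsf H(\sigma(\tilde g))\ge\mathsf H(\sigma(g))-\ln N-1.
\tag{8}
$$

**Truncation.** For large $q$, the event $\|g\|_\infty>D$ has probability at most $2De^{-D^2/2}\le1/N$. Outside this event, $\|\tilde g\|_\infty\le D^2N$. Let $T$ be the number of truth tables of integer vectors obeying this bound. Conditioning on whether the event occurs gives

$$
\mathsf H(\sigma(\tilde g))\le\ln2+\ln T+\tfrac1N\cdot N\ln2.
$$

Together with (7), (8) and $q<D\le2q$, this yields $\log_2T\ge D(q-\log_2q-c)$.

For each of the $T$ tables, choose one such integer vector $\tilde g$, and put $p(y)=\sqrt D\langle\tilde g,v_y\rangle$ into $\mathcal P_{q,D}$. Each character expands in $\mathcal M_{q,D}$ with integer coefficients whose absolute values sum to at most $9$. For $p$, the corresponding sum is at most $9D^3N\le72q^32^q$. ∎

### C.5 Theorem 3.4 and Theorem 4.1

We prove Theorem 4.1. Theorem 3.4 is the case $b=M=\infty$. By (1), $n_k\ge m_k\ge K$ for $1\le k<L$. We take $K_0$ sufficiently large.

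**Upper bound.** Fix a set of at most $M$ inputs, and fix the values of layers $1,\dots,k$ on it. Layer $k$ takes at most $\min(M,2^{n_1},\dots,2^{n_k})$ distinct values, so (2) bounds the number of behaviors of a unit in layer $k+1$. That number is also at most $(2^{b+1}+1)^{n_k+1}$. The smaller of the two bounds has binary logarithm at most

$$
(m_k+2)(n_k+1)\le(1+c/K)\,m_kn_k.
$$

Summing over units and layers gives $\mathcal C(b,M)\le(1+c/K)\widehat{\mathcal C}$.

The lower bound takes six steps.

**Step 1: Parameters.** For $1\le k<L$, put

$$
s_k=\Big\lceil\log_2\big(L\max_{k\le j\le L}n_j\big)\Big\rceil,\qquad
q_k=\big\lfloor(1-100/K)\,m_k\big\rfloor,\qquad
n_k'=n_k-16s_k.
$$

Both $s_k$ and $q_k$ are nonincreasing in $k$. By (1),

$$
1\le s_k\le2m_k/K.
\tag{9}
$$

It follows that $n_k'\ge(1-32/K)n_k\ge q_k+1$. Also $q_k\ge K/2$, so Corollary 3.3 applies with $q=q_k$. Define

$$
B_k=\Big\lfloor\frac{n_k'}{q_k+1}\Big\rfloor\ge1,\qquad
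D_k=\min\Big(\Big\lfloor\frac{n_k'}{B_k}\Big\rfloor,\,2q_k\Big).
$$

Since $q_k+1\le n_k'/B_k<2(q_k+1)$, we have $q_k+1\le D_k\le2q_k$ and $D_k\ge n_k'/B_k-2$. Therefore

$$
n_k'\ge B_kD_k\ge n_k'-2B_k\ge(1-c/K)\,n_k.
\tag{10}
$$

**Step 2: Layout.** Every layer $k<L$, including the input layer, has the following *control units*.

| Field | Length | Meaning |
|---|---|---|
| $\ell$ | $\lceil\log_2L\rceil$ | target layer, in $\{2,\dots,L\}$ |
| $u$ | $s_k$ | block address, least significant bit first |
| $R$ | $3s_k+3$ | instruction |
| $E$ | $3s_k+3$ | active instruction, $R\cdot\mathbf 1[\ell=k+1]$ |
| $f$ | $1$ | flag, $\mathbf 1[\ell=k]$ |
| $r$ | $1$ | result |

These occupy at most $8s_k+8\le16s_k$ units. An instruction consists of a bit $e$, offset bits $o_1,\dots,o_{s_k+2}$, and blocking bits $\beta_{i,v}$ for $i\le s_k$ and $v\in\{0,1\}$.

The fields $\ell,u,R$ are copied from layer to layer, dropping the bits whose indices fall out of range. Each bit of $E$ and $f$ is a conjunction of literals of the previous layer. All of these are threshold functions.

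The layer also has $B_kD_k$ *feature units*, arranged in blocks $0,\dots,B_k-1$, with one unit in each block for each monomial $\mu\in\mathcal M_{q_k,D_k}$. For $y\in\{0,1\}^{q_1}$, we call layer $k$ *correct for $y$* if

- unit $\mu$ of block $0$ has value $\mu(y)$, and
- unit $\mu$ of block $a\ge1$ has value $\mathbf 1[u=a]\,\mu(y)$.

Block $0$ of a correct layer contains $y_1,\dots,y_{q_k}$. Suppose $k+1<L$ and layer $k$ is correct. Because $q_{k+1}\le q_k$, the correct value of feature unit $j$ in layer $k+1$ is a fixed conjunction of at most $s_{k+1}+2$ literals from $u$ and block $0$ of layer $k$. Let $\nu_j$ be the number of false literals in this conjunction. It is an affine function of layer $k$, with values in $\{0,\dots,s_k+2\}$.

The result bit of layer $k+1$ is

$$
r\ \vee\ \Big(f\wedge\bigvee_iz_i\Big)=\mathbf 1\Big[(n_k+1)r+n_kf+\sum_iz_i\ge n_k+1\Big],
\tag{11}
$$

where $r$, $f$ and the features $z_i$ belong to layer $k$. If $L\ge3$, one output unit is a result bit defined in this way. Unused units have zero incoming and outgoing weights.

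**Step 3: Storage.** The *storage units* are the feature units of layers $2,\dots,L-1$ and all output units other than the result bit.

For each storage unit $j$ in layer $k+1$, choose arbitrary codewords

$$
p_{j,0},\dots,p_{j,B_k-1}\in\mathcal P_{q_k,D_k}.
$$

Let $\Lambda_j$ be the linear form in the features of layer $k$ that has the coefficients of $p_{j,0}$ on block $0$, and those of $p_{j,a}-p_{j,0}$ on each block $a\ge1$. If layer $k$ is correct for $y$ and $u=a<B_k$, then

$$
\Lambda_j=p_{j,a}(y).
\tag{12}
$$

On every state of layer $k$,

$$
|\Lambda_j|\le144B_kq_k^32^{q_k}<G_k:=145\,n_k^42^{q_k}.
$$

An output storage unit computes $\mathbf 1[\Lambda_j\ge0]$.

Give the storage units of a hidden layer $k+1$ distinct labels $j=(j_1,\dots,j_{s_k})\in\{0,1\}^{s_k}$. Unit $j$ computes $\mathbf 1[G_kP_j+\Lambda_j\ge0]$, where

$$
P_j=1-2\nu_j-e+2\sum_{i=1}^{s_k+2}o_i-(2s_k+6)\sum_{i=1}^{s_k}\beta_{i,j_i},
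$$

and $(e,o,\beta)$ is the field $E$ of layer $k$. We use two kinds of instruction.

- **(a)** If $E=0$, then $P_j=1-2\nu_j$. This is $1$ when the conjunction of unit $j$ holds, and at most $-1$ otherwise. Since $|\Lambda_j|<G_k$, correctness of layer $k$ implies correctness of layer $k+1$, whatever the codewords are.
- **(b)** Fix a unit $j^*$. Suppose $e=1$, $\sum_io_i=\nu_{j^*}$, and $\beta_{i,v}=\mathbf 1[v\ne j_i^*]$. Then $P_{j^*}=0$, so unit $j^*$ outputs $\mathbf 1[\Lambda_{j^*}\ge0]$. For $j\ne j^*$, some $\beta_{i,j_i}$ equals $1$. Hence $P_j\le2(s_k+2)-(2s_k+6)=-2$, and unit $j$ outputs $0$.

**Step 4: Readout.** Fix a storage unit $j^*$ in layer $k+1$, a block $a<B_k$, and $y\in\{0,1\}^{q_k}$, padded with zeros to length $q_1$. We define an input, called a *probe*, as follows.

Set $\ell=k+1$, $u=a$ and $r=0$. If $k+1=L$, set $R=0$. Otherwise, let $R$ be an instruction as in (b), padded with zeros, using the value that $\nu_{j^*}$ has when layer $k$ is correct for $y$ and $u=a$. Set $E$ and $f$ as in the table. Set the input features so that layer $1$ is correct for $y$, and set unused inputs to zero. The probe does not depend on any codeword.

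Both $a$ and the instruction fit into the fields of layer $k$, so they arrive there intact. The field $E$ vanishes in layers $1,\dots,k-1$. By (a), layers $1,\dots,k$ are correct for $y$. By (12), together with (b) when $k+1<L$, unit $j^*$ outputs

$$
\mathbf 1[p_{j^*,a}(y)\ge0].
$$

If $k+1=L$, this bit is an output of the network. Otherwise, all other feature units of layer $k+1$ are zero, and the flag $f$ equals $1$ in that layer only. By (11), the bit enters the result bit of layer $k+2$ and is passed unchanged to the output.

The values of the network on the probes thus determine the truth table of every codeword. By Corollary 3.3(1), distinct choices of codewords give distinct restrictions to the set of probes.

**Step 5: Precision and sample size.** All weights and biases are integers. For a storage unit in layer $k+1$, their absolute values are at most

$$
(2s_k+7)\,G_k\le2^{q_k+16s_k}\le2^{m_k}\le2^b.
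$$

Here we used $n_k\le2^{s_k}$ and (9). For a control unit in layer $k+1$, they are at most $n_k+1\le2^{s_k}\le2^b$.

The number of probes is at most

$$
\sum_{k<L}n_{k+1}B_k2^{q_k}\le2^{q_1+2s_1}\le2^{m_1}\le M.
$$

**Step 6: Counting.** Let $U_{k+1}$ be the number of storage units in layer $k+1$. Steps 4 and 5 and Corollary 3.3(3) give

$$
\mathcal C(b,M)\ge\sum_{k<L}U_{k+1}B_kD_k\,(q_k-\log_2q_k-c).
$$

By (9) and $m_k\ge K$, the last factor is at least $(1-c/K)m_k$. By (10), $B_kD_k\ge(1-c/K)n_k$, and $U_{k+1}\ge(1-c/K)n_{k+1}$ for hidden layers.

Finally, $U_L=n_L$ if $L=2$, and $U_L=n_L-1$ if $L\ge3$. In the second case, the missing unit accounts for

$$
m_{L-1}n_{L-1}\le\frac{m_{L-2}\,n_{L-2}\,n_{L-1}}{K}\le\frac{\widehat{\mathcal C}}K
$$

of the total $\widehat{\mathcal C}$. Hence $\mathcal C(b,M)\ge(1-c/K)\widehat{\mathcal C}$. ∎

### C.6 Theorem 4.2

For large $n$, (1) gives $K=n/\log_2(3w)\to1/\alpha$ and $\widehat{\mathcal C}=n^2w+nw^2=(1+o(1))nw^2$.

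The hidden layer takes at most $2^n$ values. Applying (2) to both layers,

$$
\mathcal C\le w(n^2+1)+w\Big(1+w\log_2\frac{e2^n}{w}\Big)=(1-\alpha+o(1))\,nw^2.
$$

For the lower bound, split the input into an address $u$ of $\lfloor\alpha n\rfloor$ bits and a string $y$ of $q=n-\lfloor\alpha n\rfloor$ bits. Put $D=q+1$ and $B=\lfloor w/D\rfloor$. Let the hidden layer compute $B$ blocks of features as in Step 2 of Appendix C.5, each feature directly as a conjunction of input literals. Give each output unit $B$ codewords from $\mathcal P_{q,D}$ as in Step 3. By (12), distinct choices give distinct functions. Therefore

$$
\mathcal C\ge wBD\,(q-\log_2q-c)=(1-\alpha+o(1))\,nw^2.\qquad∎
$$
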